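\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bw}{\mathbf w}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

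\title{Learning partial correlation graphs of continuous-time autoregressions without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a $k$-dimensional continuous-time autoregressive (MCAR) process of fixed order $p$ must be observed before an edge of its partial correlation graph can be detected. The coefficients, the transfer function, and the noise covariance and its inverse are assumed to be bounded in operator norm. No sparsity or low-rank structure is assumed. For Gaussian processes observed on $[0,T]$, the smallest detectable partial coherence tends to zero if and only if $T/k^{1-1/(2p)}\to\infty$. Up to logarithmic factors it equals $1\wedge\max\{T^{-1/2},k^{p-1/2}T^{-p}\}$. With one more factor $\log k$ in $T$, all edges above a fixed strength are recovered without false positives. The estimator is explicit. It applies to sufficiently frequent discrete observations, and to L\'evy noise with bounded fourth moments and known covariance. For Gaussian Ornstein--Uhlenbeck processes the threshold is $\sqrt k$. For their causality graph, in contrast, no horizon $k^\gamma$ with $\gamma<1$ suffices to detect edges of every fixed strength.
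\end{abstract}

\section{Introduction}

The partial correlation graph of a stationary process joins two components if they remain correlated after the linear effect of all other components has been removed. In discrete time it goes back to Brillinger (1996) and Dahlhaus (2000). Fasen-Hartmann and Schenk (2024) constructed it in continuous time and described its edges for multivariate continuous-time autoregressive (MCAR) processes. They argued that it is easier to handle than their causality graph (Fasen-Hartmann and Schenk, 2023) and that high-frequency data identify it. They named estimation and testing of its edges as the next problem.

Graphs are most useful when the number $k$ of components is large, and then an edge is hard to test, because $k-2$ processes have to be regressed out. The usual remedy is a structural assumption. Sparsity of the inverse covariance matrix or inverse spectral density underlies the results of Ren et al.\ (2015) for random vectors and of Fiecas et al.\ (2019) and Tugnait (2022) for discrete-time series. In continuous time, attention has centred on the drift of an Ornstein--Uhlenbeck process. It is taken to be sparse (Bento, Ibrahimi and Montanari, 2010; Ga\"iffas and Matulewicz, 2019; Dexheimer and Jeszka, 2026) or of nearly low rank (Marushkevych, Pina and Podolskij, 2026). Without such structure one would expect to need an observation horizon $T$ of order $k$.

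For the partial correlation graph, this expectation is wrong by a power of $k$. Consider Gaussian MCAR$(p)$ processes subject only to the operator norm bounds in Definition~\ref{def:class}. Our main result, Theorem~\ref{thm:main}, shows that edges of every fixed strength can be detected from a record on $[0,T]$ if and only if
\[
 T/k^{1-1/(2p)}\longrightarrow\infty .
\]
It also gives the minimax separation rate for all $k$ and $T$, up to logarithmic factors. Thus the dependence on the dimension is set by the order of the autoregression. For an Ornstein--Uhlenbeck process, which has $k^2$ unknown drift parameters, the threshold is $\sqrt k$. The causality graph of the same process cannot be learned in this sense from any horizon $k^\gamma$ with $\gamma<1$ (Theorem~\ref{thm:causal}). This gives a quantitative form to the claim that the partial correlation graph is the simpler of the two.

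The upper bound uses the fact that the inverse spectral density of an MCAR$(p)$ process is a polynomial of degree $2p$. Given the noise covariance, its coefficients are therefore exact polynomials of degree at most $2p$ in the one-sided derivatives of the autocovariance function at zero. We estimate each factor from a separate part of the record. Removing bias by multiplying independent estimates is a known device. It appears in the higher-order influence functions of Robins et al.\ (2008) and in the work of Kong and Valiant (2017, 2018), which is the closest to ours in method. They estimate polynomial functionals of a covariance matrix from fewer independent samples than dimensions. An inverse matrix can only be approximated by such polynomials, so their exponent tends to one as the required accuracy increases. In the present problem the expansion terminates.

For the matching lower bound, we construct an MCAR$(p)$ process in which two partially correlated components are $2p$ steps apart in the graph of ordinary correlations. Two copies of it are hidden in random directions. A suitable prior makes the resulting mixture nearly conditionally Gaussian, and this allows us to show that the data do not reveal which end belongs to which copy.

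\subsection*{Structure of the paper}
Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:est} contains the inversion formula, the estimator and the recovery of the graph. Section~\ref{sec:opt} establishes optimality, and Section~\ref{sec:causal} treats the causality graph. We conclude in Section~\ref{sec:concl}. The proofs are collected in Appendix~\ref{sec:proofs}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\TV$ for the total variation distance. The unit vectors are $e_a$ and the identity matrix is $I$. An entry or a block of a matrix $M$ is denoted by $[M]_{ab}$. Inequalities between Hermitian matrices refer to the positive semi-definite order. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$ and on the bound $\beta$ below.

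\section{Preliminaries}\label{sec:prelim}

Let $P(z)=z^pI+A_1z^{p-1}+\dots+A_p$ with $A_j\in\R^{k\times k}$, $k\ge2$, and suppose that $\det P(z)\ne0$ for $\re z\ge0$. Let $\bA$ be the block companion matrix of $P$, with last block row $(-A_p,\dots,-A_1)$. Put $\bB=(0,\dots,0,I)^\top$ and $\bC=(I,0,\dots,0)$. Let $L$ be a centred L\'evy process with L\'evy measure $\nu$ and covariance matrix $\Sigma=\E[L(1)L(1)^\top]>0$. The \emph{causal MCAR$(p)$ process} of Marquardt and Stelzer (2007) is
\[
 Y(t)=\bC X(t),\qquad X(t)=\int_{-\infty}^t e^{\bA(t-u)}\bB\,dL(u).
\]
The state $X$ consists of $Y$ and its first $p-1$ derivatives. With $\Gamma=\int_0^\infty e^{\bA u}\bB\Sigma\bB^\top e^{\bA^\top u}du$, the autocovariance function is
\[
 c_Y(u)=\E[Y(u)Y(0)^\top]=\bC e^{\bA u}\Gamma\bC^\top,\qquad u\ge0 .
\]
The spectral density is $f(\lambda)=(2\pi)^{-1}G(i\lambda)^{-1}$, where
\[
 G(z)=P(-z)^\top\Sigma^{-1}P(z)=\sum_{j=0}^{2p}G_jz^j .
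\]
For $a\ne b$ we measure the strength of an edge by the maximal partial coherence or by the largest coefficient,
\[
 s_{ab}=\sup_{\lambda\in\R}\frac{|[G(i\lambda)]_{ab}|}{([G(i\lambda)]_{aa}[G(i\lambda)]_{bb})^{1/2}},
 \qquad m_{ab}=\max_{0\le j\le 2p}|[G_j]_{ab}| .
\]
By Propositions 4.4 and 5.3 of Fasen-Hartmann and Schenk (2024), the edge set of the partial correlation graph is $E_{PC}=\{\{a,b\}:s_{ab}>0\}$.

\begin{definition}\label{def:class}
Fix $p\ge1$ and $\beta\ge1$. The class $\cM_k$ consists of the $k$-dimensional causal MCAR$(p)$ processes with
\[
 \max_j\|A_j\|\le\beta,\qquad \sup_{\lambda\in\R}\|P(i\lambda)^{-1}\|\le\beta,\qquad \beta^{-1}I\le\Sigma\le\beta I,
\]
and $\int(x^\top y)^4\nu(dy)\le\beta|x|^4$ for all $x\in\R^k$. The subclass in which $L$ is a Brownian motion is denoted by $\cG_k$.
\end{definition}

All of these matrices may be dense, and the graph may be complete. The numbers $p$ and $\beta$ are treated as known.

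\begin{lemma}\label{lem:basic}
The following bounds hold for all $k$ and all processes in $\cM_k$.
\begin{itemize}
\item[(a)] $\|\bA\|\le C$, and $\|e^{\bA t}\|\le Ce^{-ct}$ for $t\ge0$.
\item[(b)] $c(1+\lambda^2)^pI\le G(i\lambda)\le C(1+\lambda^2)^pI$ and $cI\le\Gamma\le CI$.
\item[(c)] $c_0s_{ab}\le m_{ab}\le Cs_{ab}$, with a constant $c_0=c_0(p,\beta)>0$.
\end{itemize}
\end{lemma}

\section{Estimation of the partial correlation graph}\label{sec:est}

\subsection{A finite inversion formula}
Let $c_Y^{(j)}=\bC\bA^j\Gamma\bC^\top$ be the $j$-th right derivative of $c_Y$ at zero. Define $\Theta=\Sigma^{-1}$ and
\begin{equation}\label{eq:F}
 F_j=(-1)^p\Big(c_Y^{(2p-1+j)}+(-1)^j\big(c_Y^{(2p-1+j)}\big)^\top\Big),\qquad j\ge0 .
\end{equation}

\begin{proposition}\label{prop:inv}
Let $Y\in\cM_k$. Then $F_0=\Sigma$, $G_{2p}=(-1)^p\Theta$ and, for $1\le j\le2p$,
\begin{equation}\label{eq:inv}
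 G_{2p-j}=\sum_{r=1}^j(-1)^{p+r}\sum_{\substack{j_1,\dots,j_r\ge1\\ j_1+\dots+j_r=j}}\Theta F_{j_1}\Theta F_{j_2}\cdots\Theta F_{j_r}\Theta .
\end{equation}
\end{proposition}

The entry $[F_j]_{ab}$ depends only on the pair $(Y_a,Y_b)$, so it can be estimated equally well in every dimension. Formula \eqref{eq:inv} contains at most $2p$ such factors. The only matrix to be inverted is $\Sigma$, which a continuous Gaussian record reveals exactly.

\begin{example}\label{ex:OU}
For an Ornstein--Uhlenbeck process ($p=1$) with $\Sigma=I$, the formula reads
\[
 G_1=\bA-\bA^\top=F_1,\qquad G_0=\bA^\top\bA=F_2-F_1^2 .
\]
The entry $[F_1^2]_{ab}$ is an inner product of two vectors in $\R^k$. If these are estimated independently, with variance $1/T$ in each coordinate, then the estimated inner product has variance of order $1/T+k/T^2$. This is the origin of the threshold $\sqrt k$.
\end{example}

\subsection{The estimator and its error}
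We observe $Y$ on $\Delta\mathbb Z\cap[0,T]$ in one of two settings.
\begin{itemize}
\item[(K)] $Y\in\cM_k$ and $\Sigma$ is known.
\item[(U)] $Y\in\cG_k$ and $\Sigma$ is unknown.
\end{itemize}
Choose an integer $J\ge4p$, suppose that $\Delta\le1/(4J^2)$, and put $\mathcal U=\Delta\mathbb Z\cap[0,1]$.

\begin{lemma}\label{lem:weights}
For $0\le j\le J$ there are weights $\omega_{j,u}$, $u\in\mathcal U$, such that $\sum_u|\omega_{j,u}|\le2(2J^2)^j$ and $\sum_u\omega_{j,u}q(u)=q^{(j)}(0)$ for every polynomial $q$ of degree at most $J$.
\end{lemma}

Such weights can be computed by linear programming. Let $h=T/(4p+2)$. For $r=0,\dots,2p$, let $\mathcal T_r$ be the set of grid points $t$ for which $[t,t+1]$ lies in the block $[(2r+1)h,(2r+2)h]$. Define
\[
 \widehat c_r(u)=\frac1{|\mathcal T_r|}\sum_{t\in\mathcal T_r}Y(t+u)Y(t)^\top,\qquad u\in\mathcal U .
\]
For $1\le j,r\le2p$, we obtain $\widehat F_{j,r}$ from \eqref{eq:F} by replacing each derivative $c_Y^{(i)}$ with $\sum_u\omega_{i,u}\widehat c_r(u)$.

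In setting (K) we put $\widehat\Theta=\Theta$. In setting (U) we write $\nabla Y(t)=Y(t+\Delta)-Y(t)$ and put
\[
 \widehat\Sigma=\frac{\Delta^{1-2p}}{\kappa_p|\mathcal T_0|}\sum_{t\in\mathcal T_0}\nabla^pY(t)\,\nabla^pY(t)^\top,
 \qquad \kappa_p=\frac1{2\pi}\int_\R\frac{|e^{ix}-1|^{2p}}{x^{2p}}\,dx .
\]
Then $\widehat\Theta$ is obtained by clipping the eigenvalues of $\widehat\Sigma$ to $[\beta^{-1},\beta]$ and inverting.

Finally, $\widehat G_{2p}=(-1)^p\widehat\Theta$. The other $\widehat G_j$ are defined by \eqref{eq:inv}, with each product replaced by
\[
 \widehat\Theta\widehat F_{j_1,1}\widehat\Theta\widehat F_{j_2,2}\cdots\widehat\Theta\widehat F_{j_r,r}\widehat\Theta .
\]
The accuracy of this estimator is governed by
\[
 \psi(k,T)=\max\big\{T^{-1/2},\;k^{p-1/2}T^{-p}\big\}.
\]

\begin{theorem}\label{thm:upper}
Suppose that $T\ge C$, $k\le T^2$, $4p\le J\le T$ and $\Delta\le1/(4J^2)$. Put
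\[
 \mathcal E=J^{16p^2}\psi(k,T)+2^{-J}+
 \begin{cases}0&\text{in setting \textup{(K)}},\\ \sqrt{k\Delta/T}+\Delta&\text{in setting \textup{(U)}}.\end{cases}
\]
Then, for all $a,b$ and $x\ge1$, uniformly over the respective class,
\[
 \PP\Big(\max_j|[\widehat G_j-G_j]_{ab}|>Cx\,\mathcal E\Big)\le\frac1x+Ce^{-cT}.
\]
\end{theorem}

The restriction $k\le T^2$ is harmless, since otherwise $\psi(k,T)>1$. Taking medians over parts of the record gives all edges at once.

\begin{corollary}\label{cor:graph}
For each $\delta>0$ there is a constant $C_\delta=C_\delta(p,\beta)$ with the following property. Suppose that
\[
 T\ge C_\delta k^{1-1/(2p)}\log k,\qquad \Delta\le1/C_\delta,
\]
and, in setting \textup{(U)}, also that $T/\Delta\ge C_\delta k\log k$. Then there is an estimator $\widehat E$ such that, uniformly over the respective class, with probability at least $1-1/k$,
\[
 \{\{a,b\}:s_{ab}\ge\delta\}\subseteq\widehat E\subseteq E_{PC}.
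\]
In particular, $\widehat E=E_{PC}$ on this event if every edge has strength at least $\delta$.
\end{corollary}

\section{Optimality}\label{sec:opt}

From now on we assume $\beta\ge\beta_0(p)$, where $\beta_0(p)$ is large enough for the classes to contain the processes constructed below. The \emph{risk} of a test is the sum of its maximal error probabilities under the null hypothesis and under the alternative.

\subsection{The minimax separation rate}
Fix $a\ne b$ and suppose that the entire path of $Y\in\cG_k$ on $[0,T]$ is observed. Let $\delta^*(k,T)$ be the infimum of all $\delta>0$ for which some test of
\[
 H_0:\ \{a,b\}\notin E_{PC}\qquad\text{against}\qquad H_1:\ s_{ab}\ge\delta
\]
has risk at most $1/2$. Since $s_{ab}\le1$, we have $\delta^*\le1$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $T\ge3$.
\begin{itemize}
\item[(a)] Along any sequence of pairs $(k,T)$,
\[
 \delta^*(k,T)\to0\quad\Longleftrightarrow\quad T/k^{1-1/(2p)}\to\infty .
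\]
\item[(b)] For all $k$ and $T$,
\[
 c(\log T)^{-2p^2}\le\frac{\delta^*(k,T)}{1\wedge\psi(k,T)}\le C(\log T)^{16p^2}.
\]
\end{itemize}
The lower bounds remain valid if $\Sigma=I$ is known.
\end{theorem}

The lower bound is built from small processes of the following type.

\begin{definition}\label{def:chain}
Let $d\ge1$ and $\ell\ge2$. A rational matrix function $R(z)$, indexed by $\{0,\dots,d+1\}$, is a \emph{chain of length $\ell$} if
\begin{itemize}
\item[(i)] $(1-z^2)^pR(z)$ is a real matrix polynomial and $R(-z)^\top=R(z)$;
\item[(ii)] $\|R(i\lambda)-I\|\le\frac1{16}(1+\lambda^2)^{-1/2}$ for all $\lambda\in\R$;
\item[(iii)] $0$ and $d+1$ have distance at least $\ell$ in the graph that joins $i$ and $j$ when $[R^{-1}]_{ij}\not\equiv0$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:chain}
Let $d=2p-1$ and $\epsilon=1/64$. Put $\rho_l(z)=\epsilon/(1+z)$ for $1\le l\le p$ and $\rho_l(z)=\epsilon/(1-z)$ for $p<l\le2p$. Define
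\[
 [R(z)]_{ii}=1,\qquad [R(z)]_{ij}=[R(-z)]_{ji}=\prod_{l=i+1}^j\rho_l(z),\quad i<j .
\]
Property (i) is immediate. On the imaginary axis, all $\rho_l$ have the same modulus $\rho=\epsilon(1+\lambda^2)^{-1/2}$. Hence $R(i\lambda)$ is conjugate to $(\rho^{|i-j|})_{i,j}$ by a diagonal unitary matrix. It follows that $\|R(i\lambda)-I\|\le4\rho$ and that $R^{-1}$ is tridiagonal. So $R$ is a chain of length $2p$. Nevertheless, its two ends are partially correlated:
\begin{equation}\label{eq:corner}
 (1-z^2)^p[R(z)]_{0,2p}=\epsilon^{2p}.
\end{equation}
\end{example}

We now hide two copies of a chain in dimension $k$. Let $n=\lfloor(k-4)/d\rfloor$. Choose two further vertices $a',b'$, and $d$ disjoint \emph{layers} of $n$ vertices each among the remaining ones. For vectors $v_j,v_j'\in\R^n$, regarded as elements of $\R^k$ supported on the $j$-th layer, define the $k\times(d+2)$ matrices
\[
 \Phi=\Big(e_a,\frac{v_1}{\sqrt n},\dots,\frac{v_d}{\sqrt n},e_{b'}\Big),\qquad
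 \Phi'=\Big(e_{a'},\frac{v_1'}{\sqrt n},\dots,\frac{v_d'}{\sqrt n},e_b\Big).
\]
Let $\cV$ be the set of $(v,v')$ with $|v_j|^2,|v_j'|^2\le4n$ for all $j$. On $\cV$ we have $\|\Phi\|,\|\Phi'\|\le2$. Therefore
\begin{equation}\label{eq:S}
 S(z)=I+\Phi(R(z)-I)\Phi^\top+\Phi'(R(z)-I)\Phi'^\top
\end{equation}
satisfies $\frac12I\le S(i\lambda)\le\frac32I$.

We use the spectral factorisation theorem for matrix polynomials (Yakubovich, 1970). Let $G$ be real with leading term $(-1)^pz^{2p}I$, and suppose that $G(-z)^\top=G(z)$ and $G(i\lambda)>0$. Then $G(z)=P(-z)^\top P(z)$ for exactly one real monic $P$ whose determinant has no zero in $\re z\ge0$.

Applied to $G=(1-z^2)^pS$, this defines a Gaussian MCAR$(p)$ process $Y_{v,v'}$ with $\Sigma=I$. It satisfies $\|P(i\lambda)^{-1}\|\le\sqrt2$ and $\|P(i\lambda)\|\le2(1+\lambda^2)^{p/2}$. Lagrange interpolation then bounds the $\|A_j\|$ in terms of $p$ alone, so $Y_{v,v'}\in\cG_k$. Let $O_\theta$ be the rotation by the angle $\theta$ in the plane spanned by $e_b$ and $e_{b'}$. The process $O_\theta Y_{v,v'}$ also belongs to $\cG_k$.

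\begin{proposition}\label{prop:hide}
Let $R$ be a chain of length $\ell$ and $\alpha\in(0,1)$. There are constants $C,k_0$, depending only on $p,d,\ell,\alpha$, with the following property. For $k\ge k_0$ and $\sqrt k\le T\le k/(\log k)^\ell$ there is a prior $\Pi$ on $\cV$ such that the $\Pi$-mixtures $\PP_\theta$ of the laws of $O_\theta Y_{v,v'}$ on $[0,T]$ satisfy
\[
 \TV(\PP_0,\PP_\theta)\le\alpha+C|\theta|\,\big(T^\ell/k^{\ell-1}\big)^{1/2},\qquad\theta\in\R .
\]
Moreover, with $\Pi$-probability at least $1-\alpha$, for all $j$,
\begin{equation}\label{eq:typical}
 \big||v_j|^2/n-1\big|\le C(\log k)^{-1/2},\qquad |v_j^\top v_j'|\le C\sqrt n .
\end{equation}
\end{proposition}

\subsection{The sampling frequency and the driving process}
If $\Sigma$ is unknown, Corollary~\ref{cor:graph} requires more than $k$ observations and Brownian noise. The first requirement cannot be lowered by a power of $k$, and the second cannot be dropped.

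\begin{proposition}\label{prop:need}
For each $\gamma<1$ there is a $\delta>0$ such that the minimal risk for testing $H_0$ against $H_1$ tends to one as $k\to\infty$, in each of the following situations with unknown $\Sigma$.
\begin{itemize}
\item[(a)] $Y\in\cG_k$ is observed at no more than $k^\gamma$ deterministic times, over any horizon.
\item[(b)] $Y\in\cM_k$ is observed continuously on $[0,T]$, with $T\le k^\gamma$.
\end{itemize}
\end{proposition}

\begin{remark}
Consider setting (U) with horizon $T=k^{\gamma_1}$ and $T/\Delta=k^{\gamma_2}$ observations, where $\gamma_2>\gamma_1>0$. If $\gamma_1>1-1/(2p)$ and $\gamma_2>1$, then edges of every fixed strength can be recovered. If $\gamma_1\le1-1/(2p)$ or $\gamma_2<1$, they cannot. So it is high-frequency sampling that allows the horizon to be shorter than the dimension by a power.
\end{remark}

\section{Comparison with the causality graphs}\label{sec:causal}

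Let $p=1$ and $\Sigma=I$. In the causality graph of Fasen-Hartmann and Schenk (2023), the directed edge $a\to b$ is absent if and only if $[\bA^i]_{ba}=0$ for all $i\ge1$. The undirected edge between $a$ and $b$ is absent if and only if $[\bA^i(\bA^\top)^j]_{ab}=0$ for all $i,j\ge0$; see also Fasen-Hartmann and Schenk (2024), equation (5.3). If $[\bA]_{ba}\ne0$, then $a\to b$ is an edge of both the causality graph and the local causality graph.

\begin{theorem}\label{thm:causal}
Let $p=1$. For each $\gamma<1$ there is a $\delta>0$ with the following property. Suppose that $Y\in\cG_k$ with $\Sigma=I$ is observed continuously on $[0,T]$, where $T\le k^\gamma$. Then the minimal risk for testing
\[
 \text{no edge of the causality graph joins $a$ and $b$}\qquad\text{against}\qquad|[\bA]_{ba}|\ge\delta
\]
tends to one as $k\to\infty$.
\end{theorem}

\begin{remark}
For $T=k^\gamma$ with $1/2<\gamma<1$, the same data therefore determine every partial correlation edge of fixed strength, but may leave a causal edge of fixed strength undetectable. The reason is structural. For $\Sigma=I$, formula \eqref{eq:inv} shows that the ends of a partial correlation edge are at most $2p$ steps apart in the graph of ordinary correlations. The proof of Theorem~\ref{thm:causal} shows that the ends of a causal edge can be arbitrarily far apart.
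\end{remark}

\section{Conclusion}\label{Conclusion}\label{sec:concl}
Under operator norm bounds alone, the horizon needed to test an edge of the partial correlation graph of a Gaussian MCAR$(p)$ process has the exact order $k^{1-1/(2p)}$. One more logarithmic factor suffices to find all edges above a fixed strength. The gain over $k$ comes from the polynomial form of the inverse spectral density and from high-frequency observations. It is not available for the causality graph of an Ornstein--Uhlenbeck process. We have not determined the logarithmic factors in Theorem~\ref{thm:main}(b) or in Corollary~\ref{cor:graph}. The limit distribution of the estimator is also left open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. \emph{Adv. Neural Inf. Process. Syst.} 23.
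\item Brillinger, D. R. (1996). Remarks concerning graphical models for time series and point processes. \emph{Revista de Econometria} 16, 1--23.
\item Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika} 51, 157--172.
\item Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional L\'evy-driven Ornstein--Uhlenbeck processes from discrete observations. arXiv:2603.06176.
\item Fasen-Hartmann, V. and Schenk, L. (2023). Mixed orthogonality graphs for continuous-time stationary processes. arXiv:2308.08890. (The causality graph is called the orthogonality graph there.)
\item Fasen-Hartmann, V. and Schenk, L. (2024). Partial correlation graphs for continuous-parameter time series. arXiv preprint, January 2024.
\item Fiecas, M., Leng, C., Liu, W. and Yu, Y. (2019). Spectral analysis of high-dimensional time series. \emph{Electron. J. Stat.} 13, 4079--4101.
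\item Ga\"iffas, S. and Matulewicz, G. (2019). Sparse inference of the drift of a high-dimensional Ornstein--Uhlenbeck process. \emph{J. Multivariate Anal.} 169, 1--20.
\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.
\item Marquardt, T. and Stelzer, R. (2007). Multivariate CARMA processes. \emph{Stochastic Process. Appl.} 117, 96--120.
\item Marushkevych, D., Pina, F. and Podolskij, M. (2026). Weighted nuclear elastic net estimation of (near-) low-rank drift matrices in Ornstein--Uhlenbeck processes. arXiv:2608.12838.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.
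\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Tugnait, J. K. (2022). On sparse high-dimensional graphical model learning for dependent time series. \emph{Signal Processing} 197, 108539.
\item Yakubovich, V. A. (1970). Factorization of symmetric matrix polynomials. \emph{Soviet Math. Dokl.} 11, 1261--1264.
\end{list}}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The coefficient bounds give $\|\bA\|\le r$ for some $r=r(p,\beta)\ge1$. For $|z|\ge2r$ we have $\|(z-\bA)^{-1}\|\le1$. For $z=i\lambda$ with $|\lambda|\le2r$, the block equation $(z-\bA)x=y$ yields $x_{j+1}=zx_j-y_j$ for $j<p$, and $|P(z)x_1|\le C|y|$. So the resolvent is bounded by some $\rho=\rho(p,\beta)\ge1$ on the imaginary axis, and hence by $2\rho$ on the strip $|\re z|\le1/(2\rho)$. Cauchy's formula for $e^{\bA t}$ on the boundary of $\{|z|\le2r,\ \re z\le-1/(2\rho)\}$ gives the claim.

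(b) Clearly $\|P(i\lambda)\|\le C(1+\lambda^2)^{p/2}$. Also $\|P(i\lambda)^{-1}\|\le C(1+\lambda^2)^{-p/2}$, by a Neumann series for large $|\lambda|$ and by assumption otherwise. This proves the bounds on $G$. The upper bound on $\Gamma$ follows from (a). Since $X$ consists of the derivatives of $Y$, for $x=(x_1,\dots,x_p)\in\R^{kp}$ we have
\[
 x^\top\Gamma x\ge c\int_\R\Big|\sum_{j=1}^p(i\lambda)^{j-1}x_j\Big|^2(1+\lambda^2)^{-p}\,d\lambda\ge c|x|^2 .
\]
In the last step a fixed positive definite form on $\R^p$ is summed over the $k$ coordinates.

(c) This follows from (b), because $\sup_\lambda|q(i\lambda)|(1+\lambda^2)^{-p}$ is a norm on the polynomials $q$ of degree at most $2p$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:est}}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
The Fourier transform of $c_Y$ gives, for $z=i\lambda$ and hence as an identity of rational functions,
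\[
 G(z)^{-1}=\bC(z-\bA)^{-1}\Gamma\bC^\top+\bC\Gamma(-z-\bA^\top)^{-1}\bC^\top .
\]
For $|z|>\|\bA\|$, the right-hand side equals $\sum_{j\ge0}\big(c_Y^{(j)}-(-1)^j(c_Y^{(j)})^\top\big)z^{-j-1}$. The left-hand side has leading term $(-1)^pz^{-2p}\Sigma$. Therefore
\begin{equation}\label{eq:laurent}
 G(z)^{-1}=(-1)^pz^{-2p}\sum_{j\ge0}F_jz^{-j},\qquad F_0=\Sigma .
\end{equation}
Inverting by the Neumann series and comparing coefficients proves \eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Markov's inequality for polynomials on $[0,1]$ states that $\|q'\|_\infty\le2J^2\|q\|_\infty$. Every point of $[0,1]$ lies within $\Delta$ of $\mathcal U$, so $\|q\|_\infty\le2\max_{\mathcal U}|q|$. Hence $|q^{(j)}(0)|\le2(2J^2)^j\max_{\mathcal U}|q|$. The Hahn--Banach theorem in $\ell^\infty(\mathcal U)$ provides the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
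\emph{Step 1: the factors.} Let $x,y$ be unit vectors and $u\in\mathcal U$. The covariance of
\[
 x^\top Y(t+u)\,y^\top Y(t)\qquad\text{and}\qquad x^\top Y(s+u)\,y^\top Y(s)
\]
consists of two products of covariances and a fourth cumulant. Write $\chi(t)=\|\bC e^{\bA t}\bB\|$ for $t\ge0$ and $\chi(t)=0$ otherwise. By H\"older's inequality and the assumption on $\nu$, the cumulant is bounded in modulus by
\[
 \beta\int_\R\chi(t+u-v)\chi(t-v)\chi(s+u-v)\chi(s-v)\,dv .
\]
By Lemma~\ref{lem:basic}, all three terms are at most $Ce^{-c|t-s|}$ in modulus. As $|\mathcal T_r|\ge cT/\Delta$, we get $\Var(x^\top\widehat c_r(u)y)\le C/T$. Only derivatives of order at most $4p-1$ are used, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:var}
 \Var(x^\top\widehat F_{j,r}y)\le\varsigma^2|x|^2|y|^2\quad\text{for all }x,y\in\R^k,\qquad\varsigma=CJ^{8p}T^{-1/2}.
\end{equation}
The estimator $\widehat c_r(u)$ is unbiased. On $[0,1]$, the function $c_Y$ differs from its Taylor polynomial of degree $J$ by at most $C^{J+1}/(J+1)!$ in operator norm. Thus
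\begin{equation}\label{eq:bias}
 \|\E\widehat F_{j,r}-F_j\|\le CJ^{8p}C^{J+1}/(J+1)!\le C2^{-J}.
\end{equation}

\emph{Step 2: the noise covariance in setting \textup{(U)}.} The matrices $F_j$ are real with $\|F_j\|\le C^{j+1}$. By \eqref{eq:laurent} and Lemma~\ref{lem:basic}(b),
\[
 \|2\pi\lambda^{2p}\re f(\lambda)-\Sigma\|\le C(1+\lambda^2)^{-1}.
\]
Since $\kappa_p\E\widehat\Sigma=\Delta^{1-2p}\int|e^{i\lambda\Delta}-1|^{2p}\re f(\lambda)\,d\lambda$, this yields $\|\E\widehat\Sigma-\Sigma\|\le C\Delta$.

For a unit vector $x$, the Gaussian sequence $\Delta^{1/2-p}x^\top\nabla^pY(t)$, $t\in\Delta\mathbb Z$, has a spectral density bounded by
\[
 C\sum_{l\in\mathbb Z}|e^{i\vartheta}-1|^{2p}|\vartheta+2\pi l|^{-2p}\le C,\qquad |\vartheta|\le\pi .
\]
Its covariance matrices therefore have norm at most $C$. Bernstein's inequality for Gaussian quadratic forms shows that $|x^\top(\widehat\Sigma-\E\widehat\Sigma)x|\le C(\sqrt{u\Delta/T}+u\Delta/T)$ with probability at least $1-2e^{-u}$. A union bound over a $\frac14$-net of the sphere with at most $9^k$ points gives
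\[
 \E\|\widehat\Sigma-\E\widehat\Sigma\|\le C(\sqrt{k\Delta/T}+k\Delta/T).
\]
Clipping moves $\widehat\Sigma$ by at most $\|\widehat\Sigma-\Sigma\|$, and $\|\widehat\Theta\|\le\beta$. Hence
\begin{equation}\label{eq:theta}
 \E\|\widehat\Theta-\Theta\|\le C(\sqrt{k\Delta/T}+\Delta).
\end{equation}

\emph{Step 3: decoupling.} For each $r$, replace the increments of $L$ before time $2rh$ by a fresh independent copy. Call the resulting process $Y^{(r)}$ and its state $X^{(r)}$. Compute the statistics of block $r$ from $Y^{(r)}$, and mark them with a star. The starred statistics of different blocks are independent, and those of each block have their original law. On block $r$,
\[
 Y(t)-Y^{(r)}(t)=\bC e^{\bA(t-2rh)}\big(X(2rh)-X^{(r)}(2rh)\big).
\]
This function and its $p$-th derivative have second moments at most $Cke^{-cT}$. By the Cauchy--Schwarz inequality,
\[
 \E\|\widehat F_{j,r}-\widehat F_{j,r}^*\|\le CJ^{8p}ke^{-cT},\qquad
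 \E\|\widehat F_{j,r}\|\le CJ^{8p}k,\qquad
 \E\|\widehat\Sigma-\widehat\Sigma^*\|\le Cke^{-cT}.
\]
The map $\widehat\Sigma\mapsto\widehat\Theta$ is $\beta^2$-Lipschitz in the Frobenius norm, and $k$ and $J$ are bounded by powers of $T$. By Markov's inequality, outside an event of exponentially small probability, all differences of factors are at most $e^{-c_1T}$ and all factors are at most $e^{c_1T/(4p)}$ in norm, for some $c_1>0$. Consequently,
\begin{equation}\label{eq:couple}
 \PP\big(\max_j\|\widehat G_j-\widehat G_j^*\|>Ce^{-cT}\big)\le Ce^{-cT}.
\end{equation}

\emph{Step 4: the products.} Condition on $\widehat\Theta^*$, and split each $\widehat F_{j,r}^*$ into its mean and a centred part. By \eqref{eq:bias}, the terms containing only means differ from $G_j$ by at most $C(\|\widehat\Theta^*-\Theta\|+2^{-J})$ in operator norm. The $(a,b)$ entry of any other term has the form
\[
 e_a^\top B_0N_1B_1\cdots N_sB_se_b,\qquad 1\le s\le2p .
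\]
Here the $B_i$ are fixed matrices of norm at most $C$, and the $N_i$ are independent centred matrices satisfying \eqref{eq:var}. For a random vector $z$ independent of $N_i$,
\[
 \E(x^\top N_iz)^2\le\varsigma^2|x|^2\E|z|^2,\qquad\E|N_iz|^2\le k\varsigma^2\E|z|^2 .
\]
The second moment of the entry is thus at most $C\varsigma^2(k\varsigma^2)^{s-1}\le CJ^{32p^2}\psi(k,T)^2$. Together with \eqref{eq:theta}, this proves
\begin{equation}\label{eq:star}
 \E\max_j|[\widehat G_j^*-G_j]_{ab}|\le C\mathcal E .
\end{equation}
The theorem follows from \eqref{eq:couple}, \eqref{eq:star} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Let $M$ be the least odd integer exceeding $8\log(2(2p+1)k^3)$. Divide $[0,T]$ into $M$ equal intervals, compute the estimator on each, and take entrywise medians. Include $\{a,b\}$, $a<b$, in $\widehat E$ if one of the $2p+1$ medians for the entry $(a,b)$ exceeds $c_0\delta/2$ in modulus.

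Choose first $J$ and then $C_\delta$ large. By \eqref{eq:star} with $T/M$ in place of $T$, each starred entry then has error above $c_0\delta/4$ with probability at most $1/4$. The $M$ starred estimators are independent. By Hoeffding's inequality, each starred median has error above $c_0\delta/4$ with probability at most $e^{-M/8}$. A union bound over all entries contributes at most $1/(2k)$. Since $T/M\ge cC_\delta\sqrt k$, \eqref{eq:couple} allows us to remove the stars with an additional error below $c_0\delta/4$, except with probability $1/(2k)$. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:opt}}

We repeatedly use a consequence of Pinsker's inequality. If the spectra of $S_0$ and $S_1$ lie in a fixed compact subset of $(0,\infty)$, then
\begin{equation}\label{eq:gauss}
 \TV\big(\mathcal N(\mu,S_1),\mathcal N(0,S_0)\big)\le C(|\mu|+\|S_1-S_0\|_F),
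\end{equation}
with $C$ independent of the dimension. The same bound holds with the difference of the precision matrices, and it extends to countable products. We also use that the risk of a test is at least one minus the total variation distance between any mixture of null laws and any mixture of alternative laws.

The core of the lower bound is a statement about Gaussian matrices. Let $w$ be a positive diagonal $N\times N$ matrix with $\|w\|=1$, and put
\[
 \tau=\tr w^2,\qquad\sigma=\tr w^4,\qquad\bw=I_{d+2}\otimes w .
\]
Let $H=\bw\widetilde H\bw$, where $\widetilde H$ is real symmetric and $\|\widetilde H\|\le1/16$. Index the $N\times N$ blocks by $0,\dots,d+1$. For $(v,v')\in\cV$, let $y\in\R^k\otimes\R^N$ be centred Gaussian with precision matrix
\[
 \Omega=I+(\Phi\otimes I)H(\Phi\otimes I)^\top+(\Phi'\otimes I)H(\Phi'\otimes I)^\top .
\]
Note that $\|\Omega-I\|\le1/2$.

\begin{lemma}\label{lem:core}
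Let $\alpha\in(0,1)$ and $\ell\ge2$. Suppose that $0$ and $d+1$ have distance at least $\ell$ in the graph of non-zero blocks of $(I+H)^{-1}$. There is a constant $C=C(d,\ell,\alpha)$ such that, if $n\ge C\tau$, some prior $\Pi$ on $\cV$ has the following properties.
\begin{itemize}
\item[(a)] The $\Pi$-mixtures $Q_\theta$ of the laws of $(O_\theta\otimes I)y$ satisfy
\[
 \TV(Q_0,Q_\theta)\le\alpha+C|\theta|\varrho,\qquad \varrho^2=\sigma\big\{(\sigma/n)^{\ell-1}+(\tau/n)^\ell\big\}.
\]
\item[(b)] With $\Pi$-probability at least $1-\alpha$, we have $\big||v_j|^2/n-1\big|\le C\sqrt{\tau/n}$ and $|v_j^\top v_j'|\le C\sqrt n$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $d,\ell,\alpha$. Any vertices outside the layers and outside $\{a,a',b,b'\}$ carry independent standard noise, and we discard them.

\emph{Step 1: a joint measure.} Write $y=(y_a,y_{a'},y_b,y_{b'},Z)$, where $Z=(Z_1,\dots,Z_d)$ and $Z_j\in\R^{n\times N}$ contains the rows of layer $j$. Put
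\begin{gather*}
 \zeta=(y_a,v_1,\dots,v_d,y_{b'}),\qquad\zeta'=(y_{a'},v_1',\dots,v_d',y_b),\\
 U=\operatorname{diag}\big(I_N,Z_1/\sqrt n,\dots,Z_d/\sqrt n,I_N\big),\qquad M=I+UHU^\top .
\end{gather*}
Then $(\Phi\otimes I)^\top y=U^\top\zeta$ and $(\Phi'\otimes I)^\top y=U^\top\zeta'$. Hence, for all $v,v',y$,
\begin{equation}\label{eq:dual}
 |v|^2+|v'|^2+y^\top\Omega y=\sum_j\|Z_j\|_F^2+\zeta^\top M\zeta+\zeta'^\top M\zeta' .
\end{equation}
Let $\mu$ be the measure whose Lebesgue density is $e^{-q/2}$, where $q$ is the common value in \eqref{eq:dual}. Its restriction to $\{(v,v')\in\cV\}$ is finite. Let $\mathsf P$ be the normalised restriction and $\Pi$ its $(v,v')$-marginal. Under $\mathsf P$, the conditional law of $y$ given $(v,v')$ is $\mathcal N(0,\Omega^{-1})$.

\emph{Step 2: an expansion of $M^{-1}$.} The matrix $D=U^\top U-I$ is block diagonal, with $D_0=D_{d+1}=0$ and $D_j=Z_j^\top Z_j/n-I$. Put $\widetilde D=\bw D\bw$ and
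\[
 K=I-(I+H)^{-1}=\bw\widetilde K\bw,\qquad \widetilde K=\widetilde H(I+\bw^2\widetilde H)^{-1}.
\]
Then $\|\widetilde K\|\le1/15$. Suppose that $\|\widetilde D\|\le\eta\le1$. Then $\|U\bw\|^2\le2$, and so $\|M-I\|\le1/8$. The Woodbury identity and the factorisation $I+(\bw^2+\widetilde D)\widetilde H=(I+\widetilde D\widetilde K)(I+\bw^2\widetilde H)$ give
\begin{equation}\label{eq:woodbury}
 M^{-1}=I-U\bw B\bw U^\top,\qquad B=\sum_{r\ge0}(-1)^r\widetilde K(\widetilde D\widetilde K)^r,\qquad\|B\|\le1 .
\end{equation}
Consider the corner block $\Lambda=[M^{-1}]_{0,d+1}=-w[B]_{0,d+1}w$. By the distance assumption, the terms with $r<\ell-1$ vanish. H\"older's inequality for Schatten norms gives
\begin{equation}\label{eq:holder}
 \|wWw\|_F\le\sqrt\sigma\,\|W\|\qquad\text{for every matrix }W .
\end{equation}
So the terms with $r\ge\ell$ contribute at most $\sqrt\sigma\,\eta^\ell$ to $\|\Lambda\|_F$. Up to sign, the term with $r=\ell-1$ is a sum of at most $d^{\ell-1}$ products
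\begin{equation}\label{eq:path}
 [K]_{0,i_1}D_{i_1}[K]_{i_1,i_2}\cdots D_{i_{\ell-1}}[K]_{i_{\ell-1},d+1}.
\end{equation}
A non-zero product follows a shortest path, so its indices are distinct.

\emph{Step 3: the corner is small under $\mathsf P$.} Fix $(v,v')\in\cV$. In each layer, choose an orthonormal basis whose first two vectors span a space containing $v_j$ and $v_j'$. The other $n-2$ rows of $Z_j$ in this basis are standard Gaussian, and independent of each other and of everything else. Thus $D_j=D_j^\circ+D_j'$ with
\[
 D_j^\circ=\frac{W_j-(n-2)I}{n},\qquad D_j'=\frac{\xi_j\xi_j^\top+\xi_j'\xi_j'^\top-2I}{n}.
\]
Here the $W_j$ are independent standard Wishart matrices with $n-2$ degrees of freedom, and $\xi_j,\xi_j'$ are centred Gaussian vectors with covariance at most $2I$.

By Koltchinskii and Lounici (2017), the sample covariance of $m$ independent $\mathcal N(0,w^2)$ vectors has expected error at most $C(\sqrt{\tau/m}+\tau/m)$ in operator norm. Consequently,
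\[
 \E\|wD_j^\circ w\|\le C\sqrt{\tau/n},\qquad\E\|wD_j'w\|\le6\tau/n .
\]
For fixed vectors $x,z$ we have $\E(x^\top D_j^\circ z)^2\le2|x|^2|z|^2/n$. Hence $\E\|ED_j^\circ E'\|_F^2\le2\|E\|_F^2\|E'\|_F^2/n$ for fixed matrices $E,E'$. Moreover, $\|[K]_{ij}\|_F\le\sqrt\sigma$ by \eqref{eq:holder}. By independence, the product \eqref{eq:path} with every $D_i$ replaced by $D_i^\circ$ therefore has expected squared Frobenius norm at most $\sigma(2\sigma/n)^{\ell-1}$.

Every other term in the expansion of \eqref{eq:path} contains a factor $D_i'$. On the event that $\|wD_j^\circ w\|\le C\sqrt{\tau/n}$ and $\|wD_j'w\|\le C\tau/n$ for all $j$, such a term has Frobenius norm at most $C\sqrt\sigma(\tau/n)^{\ell/2}$, by \eqref{eq:holder}.

Markov's inequality now provides constants $C_1,C_2$ such that the set
\[
 \cZ=\big\{Z:\ \|\widetilde D\|\le\eta,\ \|\Lambda\|_F\le C_2\varrho\big\},\qquad\eta=C_1\sqrt{\tau/n},
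\]
has conditional probability at least $1-\alpha/4$ for every $(v,v')\in\cV$. The assumption $n\ge C\tau$ ensures that $\eta\le1$.

\emph{Step 4: changing the conditioning.} On $\cZ$ we have $M\ge\frac78I$. By \eqref{eq:dual}, the restriction of $\mu$ to $\{Z\in\cZ\}$ is therefore finite. Let $\mathsf P'$ be its normalisation. Under $\mathsf P'$ and given $Z$, the vectors $\zeta$ and $\zeta'$ are independent with law $\mathcal N(0,M^{-1})$. In particular, the conditional mean of $|v_j|^2$ is at most $8n/7$ and its conditional variance is at most $3n$. The same holds for $v_j'$. Chebyshev's inequality gives $\mathsf P'(\cV^c)\le C/n\le\alpha/4$. Since $\mathsf P(\,\cdot\mid\cZ)=\mathsf P'(\,\cdot\mid\cV)$, we obtain
\begin{equation}\label{eq:PP}
 \TV(\mathsf P,\mathsf P')\le\alpha/2 .
\end{equation}

Under $\mathsf P'$ and given $Z$, the pairs $(y_a,y_{b'})$ and $(y_{a'},y_b)$ are independent and have the same Gaussian law, with cross-covariance $\Lambda$. A rotation of $(y_b,y_{b'})$ leaves the covariance of this pair unchanged. It changes the joint covariance of the four vectors by at most $2|\theta|\,\|\Lambda\|_F$ in Frobenius norm, and it does not affect $Z$. Now \eqref{eq:gauss} and two applications of \eqref{eq:PP} prove (a).

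For (b), \eqref{eq:woodbury} gives
\[
 \big|\tr[M^{-1}]_{jj}-n\big|\le\tr(wZ_j^\top Z_jw)/n\le\tau+n\eta .
\]
The last step uses Weyl's inequality: the matrix $wZ_j^\top Z_jw/n$ has rank at most $n$ and lies within $\eta$ of $w^2$. In addition, the conditional second moment of $v_j^\top v_j'$ under $\mathsf P'$ is at most $2n$. Chebyshev's inequality and \eqref{eq:PP} prove (b).
\end{proof}

The next lemma reduces a continuous record to independent Fourier coefficients.

\begin{lemma}\label{lem:periodic}
Let $Y\in\cG_k$ with $\Sigma=I$, let $T\ge C$, and put $S(z)=G(z)/(1-z^2)^p$ and $\lambda_l=\pi l/T$. Let $\xi_0,\xi_1,\dots$ be independent centred Gaussian vectors with covariances $S(i\lambda_l)^{-1}$, where $\xi_0$ is real and the others are circular complex. There is a measurable map, not depending on $P$, that takes $(\xi_l)_{l\ge0}$ to a path whose law is within total variation distance $C\sqrt k\,e^{-cT}$ of the law of $Y$ on $[0,T]$.
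\end{lemma}

\begin{proof}
Solve $dX^\circ=\bA X^\circ dt+\bB\,dL$ pathwise on $[0,2T]$, with
\[
 X^\circ(0)=(I-e^{2T\bA})^{-1}\int_0^{2T}e^{\bA(2T-u)}\bB\,dL(u).
\]
Then $X^\circ(2T)=X^\circ(0)$. Given $L$ on $[0,T]$, the vector $X^\circ(0)$ is Gaussian. By Lemma~\ref{lem:basic}, its conditional mean has second moment at most $Cke^{-cT}$, and its conditional covariance is within $Ce^{-cT}$ of $\Gamma\ge cI$ in operator norm. On $[0,T]$, the processes $X$ and $X^\circ$ are the same function of the initial value and of $L$. So \eqref{eq:gauss} bounds the distance between their laws by $C\sqrt k\,e^{-cT}$.

By periodicity, the Fourier coefficients $\widehat Y_l=(2T)^{-1/2}\int_0^{2T}e^{-i\lambda_lt}\bC X^\circ(t)\,dt$ satisfy
\[
 P(i\lambda_l)\widehat Y_l=(2T)^{-1/2}\int_0^{2T}e^{-i\lambda_lt}\,dL(t).
\]
The right-hand sides are independent standard Gaussian vectors for $l\ge0$. Hence $\xi_l=(1+\lambda_l^2)^{p/2}\widehat Y_l$ has the stated law. The continuous periodic path $\bC X^\circ$ is recovered from these coefficients by Fej\'er summation.
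\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
As $T\ge\sqrt k$, Lemma~\ref{lem:periodic} lets us replace the path by the sequence $(\xi_l)$, at a cost that tends to zero uniformly over $\cV$ and $\theta$. The matrix $S-I$ in \eqref{eq:S} has rank at most $2d+4$, so $\|S(i\lambda)-I\|_F^2\le C(1+\lambda^2)^{-1}$. By \eqref{eq:gauss}, we may replace all $\xi_l$ with $\lambda_l>k^2$ by standard Gaussian vectors, at a further cost of $C(T/k^2)^{1/2}\to0$.

Write the remaining vectors in real coordinates, using $\xi_0$ and the real and imaginary parts of $\sqrt2\,\xi_l$. Since $\Phi$ and $\Phi'$ are real, we are in the setting of Lemma~\ref{lem:core}. The matrix $H$ is the real form of $\bigoplus_l(R(i\lambda_l)-I)$, and $w$ has the entry $(1+\lambda_l^2)^{-1/4}$ at the coordinates belonging to $\lambda_l$. Passing to the real form preserves norms, inverses and zero blocks. Definition~\ref{def:chain}(ii) and (iii) thus give the hypotheses of the lemma.

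Finally, $\sigma\le CT$, $\tau\le CT\log k$ and $n\ge ck$. The assumption $T\le k/(\log k)^\ell$ implies $\tau/n\le C/\log k$ and $\varrho^2\le CT^\ell/k^{\ell-1}$. Lemma~\ref{lem:core} with $\alpha/2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} The quadratic variation of the $(p-1)$-st derivative of $Y$ on $[0,T]$ is $T\Sigma$. We are therefore in setting (K), and we may take $\Delta=1/(4J^2)$. Threshold $\max_j|[\widehat G_j]_{ab}|$ at a sufficiently large multiple of $\mathcal E$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:basic}(c) give
\[
 \delta^*\le C\big(J^{16p^2}\psi+2^{-J}\big)\qquad\text{for }T\ge C,\quad k\le T^2,\quad4p\le J\le T .
\]
The choice $J=\max\{4p,\lceil\log_2T\rceil\}$ proves the upper bound in (b). In the excluded cases it follows from $\delta^*\le1$. If $T/k^{1-1/(2p)}\to\infty$, then $\psi\to0$, and letting $J\to\infty$ slowly shows that $\delta^*\to0$.

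\emph{A parametric lower bound.} Let $\Sigma=I$ and $P_\theta(z)=(1+z)^pI+\theta e_be_a^\top$ with $0\le\theta\le1$. These processes lie in $\cG_k$, and $[G(z)]_{ba}=\theta(1-z)^p$. Only the components $a$ and $b$ are affected by $\theta$. Their initial state has a positive definite covariance matrix that is smooth in $\theta$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws for $\theta$ and $0$ is at most $C\theta^2(1+T)$. Hence
\begin{equation}\label{eq:param}
 \delta^*(k,T)\ge cT^{-1/2}.
\end{equation}

\emph{The high-dimensional lower bound.} Take the chain of Example~\ref{ex:chain}. Since $e_a^\top\Phi'=0$ and $e_b^\top\Phi=0$, every $Y_{v,v'}$ has $[G]_{ab}\equiv0$ and so satisfies $H_0$. By \eqref{eq:corner}, every $O_\theta Y_{v,v'}$ has $m_{ab}=\epsilon^{2p}|\sin\theta|$. Apply Proposition~\ref{prop:hide} with $\ell=2p$, $\alpha=1/4$ and $\theta=c(1\wedge\psi)$. For $T\le k$ we have $T^{2p}/k^{2p-1}=\psi^{-2}$, so $\TV(\PP_0,\PP_\theta)<1/2$ when $c$ is small. Therefore
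\begin{equation}\label{eq:high}
 \delta^*(k,T)\ge c(1\wedge\psi(k,T))\qquad\text{for }k\ge k_0,\quad T\le k/(\log k)^{2p}.
\end{equation}
Here the range $T<\sqrt k$ is covered because $\delta^*$ is non-increasing in $T$ and $\psi(k,\sqrt k)\ge1$.

If $k<k_0$ or $T>k/(\log k)^{2p}$, then $\psi\le CT^{-1/2}(\log T)^{2p^2}$. So \eqref{eq:param} and \eqref{eq:high} prove the lower bound in (b).

Finally, suppose that $T/k^{1-1/(2p)}$ stays bounded along a subsequence. We may assume that $k$ is bounded or tends to infinity along it. In the first case $T$ is bounded and \eqref{eq:param} applies. In the second case \eqref{eq:high} applies and $\psi$ is bounded away from zero. In both cases $\delta^*$ does not tend to zero, which completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
We may assume $\gamma>0$. Choose $\ell\ge2$ with $\gamma\ell<\ell-1$, and put $d=\ell-1$ and $\epsilon=1/64$. The constant matrix $R=(\epsilon^{|i-j|})_{0\le i,j\le\ell}$ has a tridiagonal inverse and satisfies $\|R-I\|\le1/16$. Take $P(z)=(1+z)^pI$, and let $\Sigma^{-1}$ be the matrix \eqref{eq:S}. Then $s_{ab}=0$, while $s_{ab}=\epsilon^\ell$ after the rotation $O_{\pi/2}$.

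Suppose that $N\le Ck^\gamma$ independent $\mathcal N(0,\Sigma)$ vectors are observed. Apply Lemma~\ref{lem:core} with $w=I_N$ and $H=(R-I)\otimes I_N$. Since $\varrho^2\le CN^\ell/k^{\ell-1}\to0$ and $\alpha$ is arbitrary, the minimal risk tends to one for $\delta=\epsilon^\ell$. It remains to generate the data from such vectors.

(a) Observations at $N$ times have covariance $\Sigma\otimes C_0$ with a known matrix $C_0$. They can be generated as a known linear function of $N$ such vectors.

(b) Take $T=k^\gamma$, and let $L$ be compound Poisson with rate one and $\mathcal N(0,\Sigma)$ jumps. Then $\int(x^\top y)^4\nu(dy)\le12|x|^4$, so $Y\in\cM_k$. The law of the jump times does not depend on $\Sigma$. Given these times, $X(0)$ is Gaussian with covariance $C_1\otimes\Sigma$ for a known $p\times p$ matrix $C_1$. With probability tending to one there are at most $2T$ jumps in $(0,T]$. On this event the record can be generated from $p+\lceil2T\rceil$ such vectors.
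\end{proof}

\subsection{Proofs of Section~\ref{sec:causal}}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
We may assume $\gamma\ge1/2$ and $T=k^\gamma$. Choose $\ell\ge2$ with $\gamma\ell<\ell-1$.

\emph{Step 1: a long chain whose ends are causally linked.} Let $d=2\ell-1$. On $\{0,\dots,2\ell\}$, define the matrix $N$ by $[N]_{i,i-1}=[N]_{i,i+1}=1$ for odd $i$, with all other entries zero. Then $N^2=0$. For small $\epsilon>0$, put
\[
 R(z)=\Big(I-\frac{\epsilon N^\top}{1+z}\Big)\Big(I-\frac{\epsilon N}{1-z}\Big),\qquad
 R(z)^{-1}=\Big(I+\frac{\epsilon N}{1-z}\Big)\Big(I+\frac{\epsilon N^\top}{1+z}\Big).
\]
The inverse has bandwidth two, so $R$ is a chain of length $\ell$.

To find the corresponding drift, let $A_0=-I+\epsilon N$. The equation $A_0\Gamma_0+\Gamma_0A_0^\top=-I$ has the solution
\[
 \Gamma_0=\tfrac12I+\tfrac\epsilon4(N+N^\top)+\tfrac{\epsilon^2}4NN^\top .
\]
The drift of the time-reversed process, $A_*=\Gamma_0A_0^\top\Gamma_0^{-1}=-A_0-\Gamma_0^{-1}$, is stable. It satisfies $A_*-A_*^\top=A_0^\top-A_0$ and $A_*^\top A_*=A_0^\top A_0$. Hence
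\[
 (1-z^2)R(z)=(z-A_0^\top)(-z-A_0)=(-z-A_*^\top)(z-A_*).
\]
Let $N_0$ be the submatrix of $N$ with odd rows and even columns, and put $Q=\epsilon^2N_0^\top N_0/4$. By the Schur complement formula, the block of $(2\Gamma_0)^{-1}$ on the even indices is
\[
 \big(I-Q(I+2Q)^{-1}\big)^{-1}=2I-(I+Q)^{-1}.
\]
The matrix $I+Q$ is positive definite and tridiagonal, with non-zero entries next to the diagonal. The corner entry of its inverse is therefore non-zero. We conclude that $\delta:=\frac12|[A_*]_{2\ell,0}|>0$.

\emph{Step 2: separating the two copies.} Fix $\alpha\in(0,1)$, take $\Pi$ from Proposition~\ref{prop:hide}, and condition it on \eqref{eq:typical}. This changes each mixture by at most $\alpha$ in total variation. Next, replace each $v_j'$ by its component orthogonal to $v_j$. The pair stays in $\cV$, and by \eqref{eq:typical} the matrix $\Phi'$ changes by at most $C/\sqrt n$. Thus $S(i\lambda)$ changes by at most $Cn^{-1/2}(1+\lambda^2)^{-1/2}$ in Frobenius norm. By Lemma~\ref{lem:periodic} and \eqref{eq:gauss}, the law of each record changes by at most $C\sqrt{T/n}+o(1)\to0$. Since $T^\ell/k^{\ell-1}\to0$, the modified mixtures satisfy
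\begin{equation}\label{eq:final}
 \limsup_{k\to\infty}\TV(\PP_0,\PP_{\pi/2})\le3\alpha .
\end{equation}

\emph{Step 3: the two hypotheses.} After the modification, the ranges of $\Phi$ and $\Phi'$ are orthogonal. Hence $S(z)$ is block diagonal with respect to these two ranges and their orthogonal complement. By uniqueness of the spectral factorisation, so is the drift $\bA$. The vectors $e_a$ and $e_b$ lie in different blocks. So for $\theta=0$, all entries $[\bA^i]_{ba}$, $[\bA^i]_{ab}$ and $[\bA^i(\bA^\top)^j]_{ab}$ vanish, and the null hypothesis holds.

In the basis of normalised columns of $\Phi$, the first block of $S$ is $I+D(R-I)D$, where
\[
 D=\operatorname{diag}\big(1,|v_1|/\sqrt n,\dots,|v_d|/\sqrt n,1\big).
\]
Let $A(D)$ be its drift. By \eqref{eq:typical}, $D\to I$ uniformly. The matrices $A(D)$ are bounded. Any limit point factorises $(1-z^2)R(z)$ and has its spectrum in the closed left half-plane. It has no imaginary eigenvalue because $R(i\lambda)>0$, so by uniqueness it equals $A_*$. Thus $A(D)\to A_*$ uniformly.

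The rotation $O_{\pi/2}$ interchanges $e_b$ and $e_{b'}$ up to sign. For $\theta=\pi/2$ and large $k$, we therefore have $|[\bA]_{ba}|=|[A(D)]_{2\ell,0}|\ge\delta$. The number $\delta$ does not depend on $\alpha$, so letting $\alpha\to0$ in \eqref{eq:final} proves the theorem.
\end{proof}

\end{document}
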